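\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,fullpage}
\usepackage[round]{natbib}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\by}{\bm{y}}
\newcommand{\dat}{\bm{y}_{\mathrm{obs}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{The Optimality of a Single Pseudo-Sample\\ in Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the running time of Markov chain Monte Carlo for approximate
Bayesian computation (ABC-MCMC) depends on the number $M$ of pseudo-samples
drawn per iteration. The choice $M=1$ is known to be within a factor of two of
optimal, provided that the chain is nonnegative definite. We show that it is
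exactly optimal, for every model and every function of interest, when the
kernel is uniform and the proposal is reversible with respect to the prior. We
also remove the definiteness assumption. The factor of two holds for the
uniform kernel with any proposal, and for an arbitrary kernel the factor is at
most three and tends to two as $M$ grows. The constants one and two cannot be
lowered. The proofs rest on a sharp comparison with the single-sample chain
that uses Barker's acceptance rule.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) is used when a model $p(\by|\bt)$ can be
simulated but its likelihood cannot be evaluated. Given a prior $\pi$ on
$\Theta$, data $\dat$, a summary statistic $\eta$ and a kernel $K\ge0$, it
targets the distribution
\[
\pi_K(d\bt)\propto L(\bt)\,\pi(d\bt),\qquad
L(\bt)=\int K\big(\eta(\dat)-\eta(\by)\big)\,p(\by|\bt)\,d\by .
\]
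We assume that $L$ is finite and that $0<\int L\,d\pi<\infty$. For the
\emph{uniform kernel} $K(\eta)=\mathbf 1_{\{\|\eta\|<\epsilon\}}$, the value
$L(\bt)$ is the probability that a \emph{pseudo-sample} $\by\sim p(\cdot|\bt)$
is a hit, meaning that its summary falls within $\epsilon$ of the observed one.

Algorithm~\ref{alg} has $\pi_K$ as its stationary distribution for $\bt$,
whatever the number $M$ of pseudo-samples \citep{marjoram,ar}. It uses a
proposal $q$, which enters the acceptance step through the ratio
\[
\rho(\bt,\bt')=\frac{\pi(\bt')\,q(\bt|\bt')}{\pi(\bt)\,q(\bt'|\bt)} .
\]

\begin{algorithm}[h]
Start from $(\bt^{(0)},T^{(0)})$ with $T^{(0)}>0$\;
\For{$t=1$ to $n$}{
 Draw $\bt'\sim q(\cdot|\bt^{(t-1)})$, then $\by_1,\dots,\by_M$ independently from $p(\cdot|\bt')$\;
 Put $T'=\frac1M\sum_{i=1}^M K(\eta(\dat)-\eta(\by_i))$ and $r=\rho(\bt^{(t-1)},\bt')\,T'/T^{(t-1)}$\;
 With probability $\min\{1,r\}$ set $(\bt^{(t)},T^{(t)})=(\bt',T')$, and otherwise keep the current state\;
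}
\caption{ABC-MCMC with $M$ pseudo-samples\label{alg}}
\end{algorithm}

A larger $M$ never increases the asymptotic variance \citep{av}, but each
iteration costs more. \citet{bornn} proved that $M=1$ has at most twice the
running time of any other choice, under two assumptions: the kernel is uniform,
and the chain with $M$ pseudo-samples is nonnegative definite. \citet{stl}
removed the first assumption, and theirs is the strongest comparison that we
know. Without the second assumption they obtain a bound with an additive error,
which gives no uniform control of the ratio of running times. They also gave a
counterexample to the conjecture that a single sample is always optimal.

This leaves two questions. Is a single pseudo-sample exactly optimal in the
usual ABC setting? And can averaging give a large gain when the chain is not
nonnegative definite? We answer both.

First, $M=1$ minimizes the running time whenever the kernel is uniform and
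$\rho$ takes only the values $0$ and $1$. This covers a flat prior with any
symmetric random walk, proposals from the prior, and every other proposal that
is reversible with respect to the prior. The same conclusion holds for all
proposals if the ratio $\rho$ is tested before any simulation is run. Second,
definiteness is not needed. The factor of two holds for the uniform kernel with
any proposal, and with no assumption on either the kernel or the proposal the
factor is at most $\min\{3,\,2+O(M^{-1/2})\}$. Examples show that the
constants one and two are best possible.

These results concern estimators that are averages. For particle filters the
estimator is a product of averages, and it does pay to tune the number of
particles \citep{doucet,strr,sherlock24}. A limitation similar to that of
\citet{stl}, for algorithms that draw several proposals per iteration, is
proved by \citet{pz}.

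\section{Efficiency of ABC-MCMC}\label{sec:eff}

Let $Q_M$ be the transition kernel of Algorithm~\ref{alg}, which is reversible.
Throughout, $f\in L^2(\pi_K)$ is a function of $\bt$ alone and $v(f)$ is its
variance under $\pi_K$. For a stationary reversible chain with kernel $P$, the
\emph{asymptotic variance}
\[
v(f,P)=\lim_{n\to\infty} n\,\mathrm{Var}\Big(\frac1n\sum_{t=1}^n f(\bt^{(t)})\Big)
\]
exists in $[0,\infty]$. We make no ergodicity assumption, and all inequalities
are understood in $[0,\infty]$.

We measure running time as \citet{bornn} do, charging one unit for each
pseudo-sample. The time needed to reach variance $\delta$ on one processor is
$C^{\mathrm{ser}}_{f,Q_M,\delta}=M\,v(f,Q_M)/\delta$. With $M$ processors one
can run a single copy of $Q_M$, which takes time
$C^{M\text{-par}}_{f,Q_M,\delta}=v(f,Q_M)/\delta$, or $M$ independent copies of
$Q_1$, which takes time $C^{M\text{-par}}_{f,Q_1,\delta}=v(f,Q_1)/(M\delta)$.
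In both settings the task is to compare $v(f,Q_1)$ with $M\,v(f,Q_M)$.

The known comparisons are as follows. For any kernel, \citet{stl} show that
\begin{equation}\label{eq:stl}
v(f,Q_1)\le M\,v(f,Q_M)+(M-1)\,v(f).
\end{equation}
If $Q_M$ is nonnegative definite then $v(f)\le v(f,Q_M)$, and so
\begin{equation}\label{eq:old}
v(f,Q_1)\le(2M-1)\,v(f,Q_M).
\end{equation}
For the uniform kernel, \eqref{eq:old} is Proposition~4 of \citet{bornn}.
Definiteness holds for independence proposals and for certain random walks, but
in general $v(f,Q_M)/v(f)$ can be arbitrarily small. The proof of
\eqref{eq:stl} uses only that the $M$ weights are exchangeable, and in that
generality no multiple of $v(f,Q_M)$ bounds $v(f,Q_1)$; see
Section~\ref{sec:ex}. To go further we must use independence.

Independence enters through a comparison with a less efficient chain. Let $B$
be the transition kernel of Algorithm~\ref{alg} with $M=1$ and with
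$\min\{1,r\}$ replaced by the acceptance probability $r/(1+r)$ of
\citet{barker}.

\begin{thm}\label{thm:barker}
For any kernel $K$, any proposal $q$, any $M\ge1$ and any $f\in L^2(\pi_K)$,
\[
v(f,B)\le 2M\,v(f,Q_M)+v(f).
\]
\end{thm}

\noindent The case $M=1$ is Theorem~4 of \citet{lr}. Combining that case with
\eqref{eq:stl} would give the additive term $(2M-1)v(f)$. The content of
Theorem~\ref{thm:barker} is that this term does not grow with $M$. The
inequality behind it yields our main result. All proofs are in the appendix.

\begin{thm}\label{thm:main}
Let $M\ge1$ and $f\in L^2(\pi_K)$.
\begin{enumerate}
\item[(a)] If $K$ is uniform and $\rho$ takes only the values $0$ and $1$, then
\begin{equation}\label{eq:a}
v(f,Q_1)\le M\,v(f,Q_M).
\end{equation}
More generally, if $K$ is uniform and the nonzero values of $\rho$ lie in
$[1/\Gamma,\Gamma]$, then
\begin{equation}\label{eq:gamma}
v(f,Q_1)\le\frac{2\Gamma}{\Gamma+1}\,M\,v(f,Q_M)+\frac{\Gamma-1}{\Gamma+1}\,v(f).
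\end{equation}
\item[(b)] If $K$ is uniform then, for any proposal, $v(f,Q_1)\le 2M\,v(f,Q_M)$.
\item[(c)] For any kernel and any proposal,
\[
v(f,Q_1)\le(2M+\kappa_M)\,v(f,Q_M),\qquad
\kappa_M=\min\big\{M,\;1+2\sqrt{M-1}\big\}.
\]
\end{enumerate}
\end{thm}

\noindent The link between the two theorems is easiest to see for \eqref{eq:a}.
In that case $r$ is always $0$ or $1$, so $B=(I+Q_1)/2$ and
$v(f,B)=2v(f,Q_1)+v(f)$. The terms $v(f)$ in Theorem~\ref{thm:barker} cancel,
and so does the factor of two.

The bounds on running time follow from the definitions.

\begin{cor}\label{cor:time}
For every $M$, $f$ and $\delta$,
\[
C^{\mathrm{ser}}_{f,Q_1,\delta}\le\gamma\,C^{\mathrm{ser}}_{f,Q_M,\delta}
\qquad\text{and}\qquad
C^{M\text{-par}}_{f,Q_1,\delta}\le\gamma\,C^{M\text{-par}}_{f,Q_M,\delta},
\]
where $\gamma=1$ under the conditions of \eqref{eq:a}, $\gamma=2$ for the
uniform kernel, and $\gamma=2+\kappa_M/M\le3$ in general.
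\end{cor}

The condition on $\rho$ in \eqref{eq:a} can be dropped if the acceptance step
is split in two. Let $\widetilde Q_M$ be the chain that first keeps the
proposal with probability $\min\{1,\rho\}$, and only then draws the
pseudo-samples and accepts with probability $\min\{1,T'/T^{(t-1)}\}$. For the
uniform kernel $\widetilde Q_1=Q_1$, and this is the early rejection scheme of
\citet{picchini}. For general $M$ the same factorization appears in
\citet{doucet}.

\begin{cor}\label{cor:early}
For the uniform kernel and any proposal,
$v(f,\widetilde Q_1)\le M\,v(f,\widetilde Q_M)$.
\end{cor}

\noindent The stationary probability of passing the first stage does not depend
on $M$. So with early rejection, $M=1$ minimizes the expected number of
pseudo-samples needed for a given accuracy.

\subsection{A two-point study}\label{sec:ex}

One family of examples shows how far the constants can be pushed. Take
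$\Theta=\{0,1\}$, $f(\bt)=\bt$ and the uniform kernel, with hit probabilities
$L(0)=h\in(0,1]$ and $L(1)=\tau$. From either state, propose $1$ with
probability $\tau$ and $0$ otherwise. For a fixed $\Gamma\ge1$, choose the
prior odds $\pi(1)/\pi(0)=\Gamma\tau/(1-\tau)$, so that $\rho(0,1)=\Gamma$.
The family is a variation on the two-point counterexample of \citet{stl}, in
which $v(f,Q_1)/v(f,Q_2)=5/2$.

\begin{prop}\label{prop:ex}
Let $A_M=\E\min\{1,J/\Gamma\}$, where $J\sim\mathrm{Bin}(M,h)$. As $\tau\to0$,
\[
\frac{v(f,Q_M)}{v(f)}\to\frac{2}{A_M}-1
\qquad\text{and}\qquad
\frac{v(f,B)}{v(f)}\to\frac{2(1+\Gamma)}{h}-1 .
\]
\end{prop}

Suppose first that $\Gamma=1$, so that the proposal is the prior. Then
$A_M=1-(1-h)^M$, and the limit of $v(f,Q_1)/v(f,Q_M)$ tends to $M$ as $h\to0$.
Hence the constant in \eqref{eq:a} is optimal for every $M$.

Next take $h=1$ and $\Gamma=M$. The normalized variances of $Q_M$, $Q_1$ and
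$B$ tend to $1$, $2M-1$ and $2M+1$. Theorem~\ref{thm:barker} and
\eqref{eq:gamma} both become equalities in the limit. No constant below $2M-1$
is possible in parts (b) and (c) of Theorem~\ref{thm:main}, so (b) is within
one of the best constant and (c) has the best leading term.

This second example also shows that neither condition for \eqref{eq:a} can be
dropped. As stated it has a uniform kernel. We obtain the same chains with
$\pi=q$ if the kernel is allowed two nonzero values, with hits at $\bt=1$
weighted $M$ times as heavily as hits at $\bt=0$.

Finally, independence of the pseudo-samples is essential. Put a uniform prior
on two points and always propose the other point. Following \citet{stl}, let
the two weights be $(0,2)$ or $(2,0)$ with equal probability. Then $Q_2$
alternates deterministically and $v(f,Q_2)=0$, whereas $v(f,Q_1)=v(f)$.

\section{Discussion}

With the uniform kernel and either a prior-reversible proposal or early
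rejection, drawing more than one pseudo-sample never reduces the running time.
In every other case the possible gain is bounded by a small constant, and no
spectral property of the chain has to be checked. Theorem~\ref{thm:barker} and
Theorem~\ref{thm:main}(c) use nothing specific to ABC. They apply to any
pseudo-marginal algorithm whose estimator is an average of independent,
identically distributed terms, such as an importance sampling estimator. Like
the earlier comparisons, ours ignore burn-in and take the cost to be
proportional to $M$. A large set-up cost per iteration can favor $M>1$.

We have not determined whether \eqref{eq:old} holds with no assumptions at all.
The best constant lies between $2M-1$ and $2M$ for the uniform kernel, and
between $2M-1$ and $2M+\kappa_M$ in general. Where $Q_M$ is known to be
nonnegative definite, \eqref{eq:old} therefore remains sharper than parts (b)
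and (c). Appendix~\ref{app:wr} shows that the factor of two is achieved for
every kernel and proposal by a different estimator that also uses one
pseudo-sample per iteration. We also do not know whether $M\,v(f,Q_M)$ is
nondecreasing in $M$ under the conditions of \eqref{eq:a}.

\appendix
\section{Proofs}

We write $\wedge$ and $\vee$ for minimum and maximum. Center $f$ so that
$\pi_K(f)=0$, and rescale $K$ so that $\int L\,d\pi=1$. For a kernel $P$ that is
reversible with respect to $\mu$, let
$\cE_P(g)=\frac12\iint\{g(z)-g(z')\}^2\mu(dz)P(z,dz')$. We use the variational
formula
\begin{equation}\label{eq:var}
\tfrac12\{v(f,P)+v(f)\}=\sup_{g\in L^2(\mu)}\{2\mu(fg)-\cE_P(g)\},
\end{equation}
in which both sides equal the integral of $(1-s)^{-1}$ against the spectral
measure of $f$ \citep{kv,cps}. We also use the Cauchy--Schwarz inequality in
the form
\begin{equation}\label{eq:cs}
\frac{(s_1+s_2)^2}{w_1+w_2}\le\frac{s_1^2}{w_1}+\frac{s_2^2}{w_2}
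\qquad(w_1,w_2>0).
\end{equation}
For $M=1$, Theorem~\ref{thm:barker} follows from \eqref{eq:var} and
$\cE_B\ge\frac12\cE_{Q_1}$, while Theorem~\ref{thm:main} and
Corollary~\ref{cor:early} are trivial. In proving these three results we
therefore take $M\ge2$.

\paragraph{Notation.}
Let $P_{\bt}$ be the law of $K(\eta(\dat)-\eta(\by))$ when
$\by\sim p(\cdot|\bt)$. We let the state of $Q_M$ record all $M$ kernel values
$\bm k=(k_1,\dots,k_M)$, which does not change the law of the process
$\bt^{(t)}$. With a bar denoting an average over $i=1,\dots,M$, the stationary
distribution is
$\mu_M(d\bt,d\bm k)=\bar k\,\pi(d\bt)\,P_{\bt}^{\otimes M}(d\bm k)$.

As in \citet{tierney}, choose a finite symmetric measure $\nu$ on $\Theta^2$
with respect to which $\pi(d\bt)\,q(d\bt'|\bt)$ has a density $m(\bt,\bt')$.
Then $\rho(\bt,\bt')=m(\bt',\bt)/m(\bt,\bt')$, and this defines $\rho$ when $q$
has no density. Given a pair $(\bt,\bt')$, let $K_1,\dots,K_M\sim P_{\bt}$ and
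$K'_1,\dots,K'_M\sim P_{\bt'}$ be independent, and put
\[
X_i=m(\bt,\bt')K_i,\qquad X_i'=m(\bt',\bt)K_i',\qquad a=\E X_1,\qquad a'=\E X_1'.
\]
These expectations are taken with the pair fixed. By construction,
\begin{equation}\label{eq:marg}
\int a\,f(\bt)^2\,d\nu=\int a'\,f(\bt')^2\,d\nu=v(f),
\end{equation}
and
\begin{equation}\label{eq:EM}
\cE_{Q_M}(\phi)=\frac12\int\E\Big[(\bar X\wedge\bar X')
\{\phi(\bt,\bm K)-\phi(\bt',\bm K')\}^2\Big]d\nu .
\end{equation}
For $g\in L^2(\mu_1)$ write $\nabla g=g(\bt,K_1)-g(\bt',K_1')$. Both
single-sample chains are reversible with respect to $\mu_1$, with
\begin{equation}\label{eq:E1}
\cE_P(g)=\frac12\int\E\Big[\frac{X_1X_1'}{\omega(X_1,X_1')}(\nabla g)^2\Big]d\nu,
\qquad
\omega(x,x')=\begin{cases}x\vee x'&\text{if }P=Q_1,\\ x+x'&\text{if }P=B.\end{cases}
\end{equation}
Here and below, a term that carries a vanishing factor $k_i$, $X_i$ or $X'_i$
is taken to be zero. Pairs with $aa'=0$ contribute nothing to \eqref{eq:EM} or
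\eqref{eq:E1}, and we leave them out.

For a pair with $aa'>0$, let $S=X_2+\dots+X_M$ and $S'=X'_2+\dots+X_M'$. For
$x,x'>0$ define
\[
G(x,x')=\E\Big[\frac1{(x+S)\vee(x'+S')}\Big],\qquad H(x,x')=\frac1{G(x,x')} .
\]
Call a function $\Phi(x,x')$ \emph{positive} if $\Phi(X_1,X_1')>0$ almost surely
on $\{X_1X_1'>0\}$. For such a function define the weighted harmonic mean
\[
\cH(\Phi)=aa'\Big/\E\Big[\frac{X_1X_1'}{\Phi(X_1,X_1')}\Big].
\]
The functional $\cH$ is monotone and positively homogeneous, and it leaves
constants unchanged. It is also superadditive:
$\cH(\Phi_1+\Phi_2)\ge\cH(\Phi_1)+\cH(\Phi_2)$. This is trivial if the right
side is zero. Otherwise apply \eqref{eq:cs} with $w_i=\Phi_i$ and
$s_i=\cH(\Phi_i)$, multiply by $X_1X_1'$ and take expectations.

The first lemma reduces each bound to an inequality for one pair $(\bt,\bt')$.
Its proof selects one of the $M$ pseudo-samples with probability proportional
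to its weight, as in \citet{stl}, and averages over the others. This amounts to
comparing $Q_M$ with the rejuvenating ABC chain of \citet{lad}; see
\citet{mdo} for the general principle that such refreshment does not increase
the variance. The rest of the proof is the series law for electrical
resistances, in variational form.

\begin{lemma}\label{lem:crit}
Let $(P,\omega)$ be as in \eqref{eq:E1} and let $c,\lambda>0$. Suppose that for
$\nu$-almost every pair with $aa'>0$ the function $\Phi=cH/M-\omega$ is
positive and $\cH(\Phi)\ge\lambda(a+a')$. Then
\[
v(f,P)\le c\,v(f,Q_M)+(c-1-2\lambda)\,v(f).
\]
\end{lemma}

\begin{proof}
Given $g\in L^2(\mu_1)$, put
\[
\tilde g=\frac{g+\lambda f}{c},\qquad
\phi(\bt,\bm k)=\frac{\sum_i k_i\,\tilde g(\bt,k_i)}{\sum_i k_i}.
\]
Then $\mu_M(f\phi)=\mu_1(f\tilde g)$, and Jensen's inequality gives
$\mu_M(\phi^2)\le\mu_1(\tilde g^2)<\infty$. For any function $u\ge0$,
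exchangeability followed by conditioning on $(K_1,K_1')$ gives
\begin{equation}\label{eq:index}
\begin{aligned}
\E\Big[(\bar X\wedge\bar X')\sum_{i,j}\frac{X_iX_j'}{M^2\bar X\bar X'}\,u(K_i,K_j')\Big]
&=\E\Big[\frac{X_1X_1'}{\bar X\vee\bar X'}\,u(K_1,K_1')\Big]\\
&=\E\Big[\frac{MX_1X_1'}{H(X_1,X_1')}\,u(K_1,K_1')\Big].
\end{aligned}
\end{equation}
The difference $\phi(\bt,\bm K)-\phi(\bt',\bm K')$ is the average of
$\tilde g(\bt,K_i)-\tilde g(\bt',K_j')$ with weights
$X_iX_j'/(M^2\bar X\bar X')$. Apply Jensen's inequality to this average in
\eqref{eq:EM}, then use \eqref{eq:index} and \eqref{eq:cs}. Since
$cH/M=\omega+\Phi$, we get
\begin{align*}
c\,\cE_{Q_M}(\phi)
&\le\frac12\int\E\Big[X_1X_1'\,\frac{(\nabla g+\lambda\nabla f)^2}{\omega+\Phi}\Big]d\nu\\
&\le\cE_P(g)+\frac{\lambda^2}2\int\frac{aa'}{\cH(\Phi)}\{f(\bt)-f(\bt')\}^2\,d\nu\\
&\le\cE_P(g)+\frac{\lambda}2\int\frac{aa'}{a+a'}\{f(\bt)-f(\bt')\}^2\,d\nu .
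\end{align*}
By \eqref{eq:cs} with $w_1=1/a$ and $w_2=1/a'$, the last integrand is at most
$af(\bt)^2+a'f(\bt')^2$. So \eqref{eq:marg} gives
$c\,\cE_{Q_M}(\phi)\le\cE_P(g)+\lambda v(f)$. Using $\phi$ as a test function
in \eqref{eq:var},
\[
\frac c2\{v(f,Q_M)+v(f)\}\ge 2c\,\mu_M(f\phi)-c\,\cE_{Q_M}(\phi)
\ge 2\mu_1(fg)-\cE_P(g)+\lambda v(f).
\]
Take the supremum over $g$ and apply \eqref{eq:var} to $P$.
\end{proof}

The next lemma is the central inequality. For $x,x'>0$ define
\[
\alpha(x)=\E[X_1'\,G(x,X_1')],\qquad
\alpha'(x')=\E[X_1\,G(X_1,x')],\qquad
\Psi(x,x')=H(x,x')\{\alpha(x)+\alpha'(x')\}.
\]
Both $\alpha$ and $\alpha'$ take values in $(0,1]$, because $aa'>0$ and
$G(x,x')\le1/(x\vee x')$.

\begin{lemma}\label{lem:key}
We have $\cH(\Psi)\ge a+a'$, and for all $x,x'>0$,
\begin{equation}\label{eq:key}
2H(x,x')\ge x+x'+(M-1)\Psi(x,x').
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $X_1$ gives $\E[X_1X_1'G(X_1,X_1')/\alpha(X_1)]=\E X_1=a$. Hence
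$\cH(H\alpha)=a'$. In the same way $\cH(H\alpha')=a$, and the first claim
follows from superadditivity.

For the second claim, observe that if $0<u\le z$ and $0\le s\le w$ then
\[
\frac{u-s}{z}+\frac{s}{u\vee w}\le1 .
\]
Indeed, if $u\le s$ the first term is nonpositive and the second is at most one,
while if $u>s$ the sum is at most $(u-s)/u+s/u$. Put $Z=(x+S)\vee(x'+S')$.
Applying the observation twice,
\begin{align}
\frac{x+S-S'}{Z}+\frac{S'}{(x+S)\vee(X_1'+S')}&\le1,\label{eq:I}\\
\frac{x'+S'-S}{Z}+\frac{S}{(x'+S')\vee(X_1+S)}&\le1.\label{eq:II}
\end{align}
The variables $X_1',\dots,X_M'$ are exchangeable and independent of $S$, so the
second term of \eqref{eq:I} has expectation
\[
(M-1)\,\E\Big[\frac{X_1'}{(x+S)\vee(X_1'+S')}\Big]=(M-1)\,\alpha(x).
\]
Likewise the second term of \eqref{eq:II} has expectation $(M-1)\alpha'(x')$.
The two first terms add up to $(x+x')/Z$. Therefore
\[
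(x+x')\,G(x,x')+(M-1)\{\alpha(x)+\alpha'(x')\}\le2,
\]
and multiplying by $H(x,x')$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barker}]
Take $P=B$ and $c=2M$. By Lemma~\ref{lem:key},
$\Phi=2H-x-x'\ge(M-1)\Psi$. So Lemma~\ref{lem:crit} applies with $\lambda=M-1$,
and $c-1-2\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For the uniform kernel, each pair with $aa'>0$ has constants $x,x'>0$ such that
$X_i\in\{0,x\}$, $X_i'\in\{0,x'\}$ and $x'/x=\rho(\bt,\bt')$. Only the value of
$\Phi$ at this point $(x,x')$ matters. Put $\beta=\Gamma/(\Gamma+1)$, so that
$x\vee x'\le\beta(x+x')$. Then \eqref{eq:key} gives
\[
2\beta H-(x\vee x')\ge\beta(M-1)\Psi .
\]
Apply Lemma~\ref{lem:crit} with $P=Q_1$, $c=2\beta M$ and
$\lambda=\beta(M-1)$. Since $c-1-2\lambda=(\Gamma-1)/(\Gamma+1)$, we obtain
\eqref{eq:gamma}. The case $\Gamma=1$ is \eqref{eq:a}.
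\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $x,x'$ be as in the previous proof, and write $G=G(x,x')$. By symmetry we
may assume that $x\ge x'$. Here $\alpha(x)=a'G$ and $\alpha'(x')=aG$. Put
$U=X_1+S$ and $V=x'+S'$, and note that $U\le x+S\le Z$. We can sharpen
\eqref{eq:II} to
\begin{equation}\label{eq:IIb}
\frac{V-S}{Z}+\frac{S}{V\vee U}+\frac{(U-V)_+}{Z}\le1 .
\end{equation}
If $U\le V$ this is \eqref{eq:II}. If $U>V$ the left side equals
$(U-S)/Z+S/U$, which is at most one because $S\le U\le Z$.

We have $Z\le Mx$, $V\le Mx'$ and $G\le1/x$. So by Jensen's inequality,
\[
\E\Big[\frac{(U-V)_+}{Z}\Big]\ge\frac{(\E U-Mx')_+}{Mx}
=\frac{(a-x')_+}{x}\ge(a-x')_+\,G .
\]
Add the expectations of \eqref{eq:I} and \eqref{eq:IIb}, and divide by $G$.
Since $x'+(a-x')_+=a\vee x'$ and $x'\ge a'$, this gives
\[
2H-x\ge(a\vee x')+(M-1)(a+a')\ge\big(M-\tfrac12\big)(a+a').
\]
Thus Lemma~\ref{lem:crit} applies with $P=Q_1$, $c=2M$ and $\lambda=M-\frac12$,
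for which $c-1-2\lambda=0$.
\end{proof}

For general kernels we need a lower bound on the mean absolute value of an
average. Such bounds are classical for centered variables; see \citet{mattner}
for the best constants. The following version does not require centering.

\begin{lemma}\label{lem:abs}
If $D_1,\dots,D_M$ are independent, identically distributed and integrable,
then $\E|D_1|\le\kappa_M\,\E|\bar D|$.
\end{lemma}

\begin{proof}
If $U$ and $V$ are independent copies of an integrable variable then
$\E|U+V|\ge\E|U-V|$ \citep{buja}. This follows from the identity
\[
\E|U+V|-\E|U-V|=2\int_0^\infty\{\mathbb P(U>s)-\mathbb P(U<-s)\}^2\,ds .
\]
Shifting both variables by $t/2$ shows that $\E|U+V+t|\ge\E|U-V|$ for every
real $t$. Let $\ell=\lfloor M/2\rfloor$, $U=\sum_{i\le\ell}D_{2i-1}$ and
$V=\sum_{i\le\ell}D_{2i}$. Conditioning on $D_M$ when $M$ is odd, we get
\[
M\,\E|\bar D|\ge\E\Big|\sum_{i=1}^{\ell}(D_{2i-1}-D_{2i})\Big|
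\ge e_\ell\,\E|D_1-D_2|,
\qquad e_\ell=\E|\varepsilon_1+\dots+\varepsilon_\ell|,
\]
where the $\varepsilon_i$ are independent uniform signs. For the second step,
write each symmetric summand as an independent sign times its absolute value,
and apply Jensen's inequality given the signs. Jensen's inequality also gives
$e_\ell\ge1$. Khinchin's inequality with its best constant \citep{szarek} gives
$e_\ell\ge\sqrt{\ell/2}\ge\sqrt{M-1}/2$. Finally,
$|D_1|\le|\bar D|+M^{-1}\sum_{i\ge2}|D_1-D_i|$, so
\[
\E|D_1|\le\Big(1+\frac{M-1}{e_\ell}\Big)\E|\bar D|\le\kappa_M\,\E|\bar D| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Write $\kappa=\kappa_M\ge1$, and take $P=Q_1$ and $c=2M+\kappa$. By
\eqref{eq:key},
\begin{equation}\label{eq:three}
\Phi=2H-(x\vee x')+\kappa H/M\ \ge\ (M-1)\Psi+(x\wedge x')+\kappa H/M .
\end{equation}
From the definition of $\cH$, and from \eqref{eq:index} with $u\equiv1$,
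\[
\cH(x\wedge x')\ge\frac{aa'}{\E[X_1\vee X_1']},\qquad
\cH(H/M)=\frac{aa'}{\E[\bar X\wedge\bar X']} .
\]
Put $b=(a+a')/2$ and $\Delta=\E|\bar X-\bar X'|/(2b)$. Then
\[
0<\E[\bar X\wedge\bar X']=b(1-\Delta),\qquad
\E[X_1\vee X_1']\le b(1+\kappa\Delta),\qquad
aa'\ge b^2(1-\Delta^2).
\]
The second relation is Lemma~\ref{lem:abs} for $D_i=X_i-X_i'$. The third holds
because $aa'=b^2-(a-a')^2/4$ and $|a-a'|\le2b\Delta$. Using
$1-\Delta^2\ge1-\kappa^2\Delta^2$, we obtain
\[
\cH(x\wedge x')+\kappa\,\cH(H/M)
\ge b\Big\{\frac{1-\Delta^2}{1+\kappa\Delta}+\kappa(1+\Delta)\Big\}
\ge b(1+\kappa).
\]
By \eqref{eq:three}, superadditivity and Lemma~\ref{lem:key}, it follows that
$\cH(\Phi)\ge\lambda(a+a')$ with $\lambda=M-1+(1+\kappa)/2$. Since
$c-1-2\lambda=0$, Lemma~\ref{lem:crit} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:early}]
The chain $\widetilde Q_M$ is reversible with respect to $\mu_M$. Its Dirichlet
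form is \eqref{eq:EM} with $m$ replaced by the symmetric function
$m(\bt,\bt')\wedge m(\bt',\bt)$. After this replacement the two integrals in
\eqref{eq:marg} are at most $v(f)$, which is all that Lemma~\ref{lem:crit}
requires of them. Moreover $x=x'$ for every pair, so the proof of
Theorem~\ref{thm:main}(a) applies with $\Gamma=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Describe the state by $\bt$ and the number $j\in\{1,\dots,M\}$ of hits, with
$M=1$ in the case of $B$. In stationarity,
\begin{equation}\label{eq:series}
\frac{v(f,P)}{v(f)}=1+2\sum_{n\ge1}
\frac{\mathbb P(\bt^{(n)}=1\mid\bt^{(0)}=1)-\pi_K(1)}{\pi_K(0)} .
\end{equation}
From any state, either chain moves to $(0,M)$ with probability at least
$(1-\tau)h^M/(1+\Gamma)$. By Doeblin's bound the numerators in
\eqref{eq:series} decay geometrically, uniformly in $\tau\le1/2$. Also
$\pi_K(1)\to0$, so we may pass to the limit term by term.

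Given $\bt^{(0)}=1$ we have $j-1\sim\mathrm{Bin}(M-1,\tau)$, so $j=1$ with
probability tending to one. The probability that $1$ is proposed in the first
$n$ steps is at most $n\tau$. Hence the $n$th term tends to $(1-A)^n$, where
$A$ is the probability of accepting the proposal $\bt'=0$ from the state
$(1,1)$. The right side of \eqref{eq:series} therefore tends to $2/A-1$. Since
$\rho(1,0)=1/\Gamma$, we have $A=A_M$ for $Q_M$ and $A=h/(1+\Gamma)$ for $B$.
\end{proof}

\section{Analysis of a Waste-Recycling ABC-MCMC Method}\label{app:wr}

Run the chain $B$, which draws one pseudo-sample per iteration. Let $\bt'_t$
be the proposal at time $t$ and $r_t$ the corresponding ratio. The
\emph{waste-recycling} estimator of $\pi_K(f)$ is the average of
\[
F_t=\frac{f(\bt^{(t-1)})+r_t\,f(\bt_t')}{1+r_t},\qquad t=1,\dots,n .
\]
Write $v^{\mathrm{wr}}(f)$ for its asymptotic variance. \citet{dj} showed that
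waste recycling reduces the variance under Barker's rule. The first inequality
below is a form of their result, and we include a proof. The reduction absorbs
the additive term in Theorem~\ref{thm:barker}.

\begin{cor}\label{cor:wr}
For any kernel, any proposal, any $M\ge1$ and any $f\in L^2(\pi_K)$,
\[
v^{\mathrm{wr}}(f)\le v(f,B)-v(f)\le2M\,v(f,Q_M).
\]
\end{cor}

\begin{proof}
The second inequality is Theorem~\ref{thm:barker}. For the first, let $f$ be
centered, let $\xi_t$ be the full state of the stationary chain, and let
$\xi_t'$ be the full proposed state. For $g\in L^2(\mu_1)$ put
$\hat g_t=\E[g(\xi_t)\mid\xi_{t-1},\xi_t']$, so that $F_t=\hat f_t$. In the
notation of the previous section, the pair $(\xi_{t-1},\xi_t')$ has density
$X_1$ with respect to a symmetric measure, and
\[
\hat g_t=\frac{X_1\,g(\xi_{t-1})+X_1'\,g(\xi_t')}{X_1+X_1'}
\]
is a symmetric function of this pair. For $g,u\in L^2(\mu_1)$, averaging over
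the two orderings of the pair gives
\[
\E[\hat u_t\,\hat g_t]=\E[\hat u_t\,g(\xi_{t-1})]=\mu_1(g\,Bu).
\]
Taking $u=g$ shows that $B$ is nonnegative definite, so the autocovariances
$\sigma_j=\mu_1(f\,B^jf)$ are nonnegative. Now take $u=f$ and $g=B^jf$. For
$j\ge1$ the conditional expectation of $F_{t+j}$ given the history up to time
$t$ is $g(\xi_t)$. Hence $\E[F_tF_{t+j}]=\E[\hat f_t\,\hat g_t]=\sigma_{j+1}$,
and the same identity holds for $j=0$. It follows that
\[
v^{\mathrm{wr}}(f)=\sigma_1+2\sum_{j\ge2}\sigma_j
\le2\sum_{j\ge1}\sigma_j=v(f,B)-v(f).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu and Roberts(2009)]{ar}
Andrieu, C. and G.~O. Roberts (2009). The pseudo-marginal approach for efficient
Monte Carlo computations. \emph{Annals of Statistics} 37, 697--725.

\bibitem[Andrieu and Vihola(2016)]{av}
Andrieu, C. and M.~Vihola (2016). Establishing some order amongst exact
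approximations of MCMCs. \emph{Annals of Applied Probability} 26, 2661--2696.

\bibitem[Barker(1965)]{barker}
Barker, A.~A. (1965). Monte Carlo calculations of the radial distribution
functions for a proton-electron plasma. \emph{Australian Journal of Physics} 18,
119--133.

\bibitem[Bornn et~al.(2017)]{bornn}
Bornn, L., N.~S. Pillai, A.~Smith, and D.~Woodard (2017). The use of a single
pseudo-sample in approximate Bayesian computation. \emph{Statistics and
Computing} 27, 583--590. arXiv:1404.6298.

\bibitem[Buja et~al.(1994)]{buja}
Buja, A., B.~F. Logan, J.~A. Reeds, and L.~A. Shepp (1994). Inequalities and
positive-definite functions arising from a problem in multidimensional scaling.
\emph{Annals of Statistics} 22, 406--438.

\bibitem[Caracciolo et~al.(1990)]{cps}
Caracciolo, S., A.~Pelissetto, and A.~D. Sokal (1990). Nonlocal Monte Carlo
algorithm for self-avoiding walks with fixed endpoints. \emph{Journal of
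Statistical Physics} 60, 1--53.

\bibitem[Delmas and Jourdain(2009)]{dj}
Delmas, J.-F. and B.~Jourdain (2009). Does waste recycling really improve the
multi-proposal Metropolis--Hastings algorithm? An analysis based on control
variates. \emph{Journal of Applied Probability} 46, 938--959.

\bibitem[Doucet et~al.(2015)]{doucet}
Doucet, A., M.~K. Pitt, G.~Deligiannidis, and R.~Kohn (2015). Efficient
implementation of Markov chain Monte Carlo when using an unbiased likelihood
estimator. \emph{Biometrika} 102, 295--313.

\bibitem[Kipnis and Varadhan(1986)]{kv}
Kipnis, C. and S.~R.~S. Varadhan (1986). Central limit theorem for additive
functionals of reversible Markov processes and applications to simple
exclusions. \emph{Communications in Mathematical Physics} 104, 1--19.

\bibitem[{\L}atuszy\'nski and Roberts(2013)]{lr}
{\L}atuszy\'nski, K. and G.~O. Roberts (2013). CLTs and asymptotic variance of
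time-sampled Markov chains. \emph{Methodology and Computing in Applied
Probability} 15, 237--247.

\bibitem[Lee et~al.(2012)]{lad}
Lee, A., C.~Andrieu, and A.~Doucet (2012). Automatic tuning of pseudo-marginal
MCMC-ABC kernels. Discussion of a paper by Fearnhead and Prangle, Section~5 of
arXiv:1201.1314.

\bibitem[Maire et~al.(2014)]{mdo}
Maire, F., R.~Douc, and J.~Olsson (2014). Comparison of asymptotic variances of
inhomogeneous Markov chains with application to Markov chain Monte Carlo
methods. \emph{Annals of Statistics} 42, 1483--1510.

\bibitem[Marjoram et~al.(2003)]{marjoram}
Marjoram, P., J.~Molitor, V.~Plagnol, and S.~Tavar\'e (2003). Markov chain Monte
Carlo without likelihoods. \emph{Proceedings of the National Academy of
Sciences} 100, 15324--15328.

\bibitem[Mattner(2003)]{mattner}
Mattner, L. (2003). Mean absolute deviations of sample means and minimally
concentrated binomials. \emph{Annals of Probability} 31, 914--925.

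\bibitem[Picchini(2014)]{picchini}
Picchini, U. (2014). Inference for SDE models via approximate Bayesian
computation. \emph{Journal of Computational and Graphical Statistics} 23,
1080--1100.

\bibitem[Pozza and Zanella(2024)]{pz}
Pozza, F. and G.~Zanella (2024). On the fundamental limitations of
multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

\bibitem[Sherlock(2024)]{sherlock24}
Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal
Metropolis--Hastings algorithms. arXiv:2411.10785.

\bibitem[Sherlock et~al.(2017)]{stl}
Sherlock, C., A.~H. Thiery, and A.~Lee (2017). Pseudo-marginal
Metropolis--Hastings sampling using averages of unbiased estimators.
\emph{Biometrika} 104, 727--734. arXiv:1610.09788.

\bibitem[Sherlock et~al.(2015)]{strr}
Sherlock, C., A.~H. Thiery, G.~O. Roberts, and J.~S. Rosenthal (2015). On the
efficiency of pseudo-marginal random walk Metropolis algorithms. \emph{Annals of
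Statistics} 43, 238--275.

\bibitem[Szarek(1976)]{szarek}
Szarek, S.~J. (1976). On the best constants in the Khinchin inequality.
\emph{Studia Mathematica} 58, 197--208.

\bibitem[Tierney(1998)]{tierney}
Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state
spaces. \emph{Annals of Applied Probability} 8, 1--9.

\end{thebibliography}

\end{document}
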